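\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sure}{_{\mathsf{sure}}}
\renewcommand{\hat}{\widehat}

\title{The Price of Tight Multi-Target Conformal Prediction\\ under Every Monotone Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an image recovery feeds $K$ downstream tasks, one wants prediction intervals that cover all targets jointly and are as short as possible.
If size is measured by a maximum, as in minimax multi-target conformal prediction, optimal intervals cost one calibration point: the ``$+1$'' in the conformal rank.
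We determine what replaces this ``$+1$'' when size is measured by an arbitrary monotone norm.
Up to a $\log^2K$ factor and any fixed relaxation of the approximation ratio, the price is the logarithm of the number of minimax criteria needed to approximate the norm.
In particular, it does not grow with the sample size.
The upper bound comes from a randomized rule that needs only exchangeability and no tuning set, and the lower bound applies to every rule.
We also prove that minimax criteria are the only continuous ones that can be optimized exactly at a bounded price.
For total interval length, an expected ratio of $1+\epsilon$ costs $K/\epsilon$ points up to a $\log(1/\epsilon)$ factor, and guaranteed ratios have a sharp threshold at two when $K\ge4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an ill-posed imaging problem, many images agree with the measurements, and so every quantity computed from a recovered image is uncertain.
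Conformal prediction \citep{Vovk05} turns that uncertainty into an interval with a finite-sample guarantee \citep{Wen24}.
When there are $K$ such quantities, such as pathology scores or image-quality metrics, many different collections of intervals have the same joint coverage.
Choosing among them requires a criterion for their overall size.

\citet{Wen25} use a minimax criterion, which minimizes the largest single-target coverage, as a way to keep every interval from being needlessly long.
A maximum is convenient because it reduces the choice of $K$ thresholds to the choice of one.
But a practitioner may care about the total length of the intervals, their root-mean-square length, or the length of the few longest.
These criteria require several thresholds to be fitted to the data, and fitting them reduces coverage.
General bounds based on uniform convergence charge about $\sqrt{K/n}$ in coverage for $n$ samples, whatever the criterion.
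This leaves open which criteria are as easy as minimax and what the others really cost.

We answer this question for every monotone norm $\Phi$.
Consider the best intervals that cover all but $m$ of the $n$ calibration samples.
We define the \emph{price} $\Delta(\rho)$ as the least number for which some rule comes within a factor $\rho$ of their size, on average over its own randomization, while keeping the joint miscoverage at most $(m+\Delta(\rho))/(n+1)$.
We define the \emph{box entropy} $H(\rho)$ as the logarithm of the least number of weighted maxima whose minimum approximates $\Phi$ from above within a factor $\rho$.
Our main theorem says that, for $0<\epsilon\le1$,
\begin{equation}\label{eq:headline}
\Delta\big((1+\epsilon)\rho\big)\lesssim\frac{1+H(\rho)}{\epsilon}
\qquad\text{and}\qquad
1+\Delta(\rho)\gtrsim\min\Big\{\epsilon(n-m),\ \frac{\epsilon^2H\big((1+\epsilon)\rho\big)}{\ln^2(2K/\epsilon)}\Big\},
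\end{equation}
with absolute constants.
Thus a norm is cheap to calibrate exactly when it is close to a minimum of few minimax criteria.
Our contributions are the following.
\begin{enumerate}
\item We prove that a continuous criterion can be optimized exactly at a bounded price if and only if it is a minimax criterion (Theorem~\ref{thm:exact}).
\item We give a rule that chooses among $M$ scores on the calibration data itself. It returns the union of at most two sets, each no larger than the best split-conformal set, and loses only $O((1+\log M)/n)$ in coverage (Theorem~\ref{thm:two}).
\item We prove the characterization \eqref{eq:headline} and show that the same entropy governs the sample complexity for i.i.d.\ data, even for methods that split the data (Theorems~\ref{thm:main} and~\ref{thm:iid}).
\item We evaluate the price for total length, for all permutation-invariant norms, and for two multi-round criteria (Section~\ref{sec:apps}).
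\end{enumerate}

\section{Background}

\subsection{Single-target conformal prediction}

Let $S_1,\dots,S_n$ be the nonconformity scores of the calibration samples and let $S_0$ be that of the test sample.
Fix $m\in\{0,\dots,n-1\}$ and let $\hat\lambda$ be the $(m+1)$th largest calibration score.
This is the smallest threshold that leaves at most $m$ calibration samples uncovered.
If the $n+1$ scores are exchangeable, then \citep{Vovk05}
\begin{equation}\label{eq:split}
\Pr\{S_0>\hat\lambda\}\le\frac{m+1}{n+1}.
\end{equation}
Split conformal prediction at error rate $\alpha$ takes $m+1=\lfloor\alpha(n+1)\rfloor$.

\subsection{Multi-target conformal prediction}

With $K$ targets, sample $i$ has a score vector $S_i\in\Real_+^K=[0,\infty)^K$ with entries $S_{i,k}=s_k(\hat Z_{i,k},Z_{i,k})$, where $\hat Z_{i,k}$ predicts the target $Z_{i,k}$.
A threshold vector $\lambda$, which we call a \emph{box}, defines the intervals $\{z:s_k(\hat Z_{0,k},z)\le\lambda_k\}$.
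These jointly cover the test targets exactly when $S_0\le\lambda$.
Vector inequalities and the maximum $x\vee y$ are taken entrywise.
For absolute-residual scores, $\lambda_k$ is half the length of the $k$th interval.

Most methods apply \eqref{eq:split} to a maximum of rescaled scores \citep{Diq22,Sampson24,Cleaveland24}.
\citet{Wen25} rescale each score by an empirical CDF computed on a tuning set and then minimize $\max_k\lambda_k$.
They prove that their threshold converges to the population minimax threshold under i.i.d.\ sampling and a regularity condition.
\citet{Sun24} use a similar transformation but minimize $\sum_k\lambda_k$.
\citet{Timans25} and \citet{Fan25} avoid a tuning set by using ranks and transductive standardization, respectively.
Each of these works studies a particular construction, whereas we ask what the best construction can achieve for a given criterion.

\subsection{Optimizing on the calibration data}\label{sec:related}

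One can minimize any criterion subject to empirical coverage and then appeal to uniform convergence \citep{Bai22,Gao25}.
For boxes, this costs $O(\sqrt{K/n})$ in coverage, or $O(\sqrt{Kn})$ calibration points.
Scenario optimization gives other bounds in terms of the number of decision variables \citep{Campi11}.
In particular, discarding $m$ samples in a prescribed cascade gives miscoverage at most $(m+K)/(n+1)$ for nondegenerate convex programs \citep{Romao23,OSullivan25}, and \citet{Lutzow26} use this to calibrate several parameters at once.
That bound does not compare the resulting size with the size under the best choice of $m$ discards.

A related problem is to select the best of $M$ scalar scores.
\citet{Yang25} show that taking the smallest of $M$ split-conformal sets loses $O(\sqrt{\log M/n})$ in coverage for i.i.d.\ data.
\citet{Wu26} compare this approach with data splitting, and \citet{Hegazy25} control the loss through randomized stability.
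\citet{Liang26} restore coverage by full conformal prediction.
Their set may be a union of as many as $M$ candidate sets, and its optimality is asymptotic.
We show that an expected size factor of $1+\epsilon$ is enough to replace the square-root loss by $O((1+\log M)/(\epsilon n))$, under exchangeability alone.

Our proofs borrow two ideas.
First, hedging between two hypotheses is known to give fast rates, in online learning \citep{Bhaskara23} and in classification with abstention \citep{Bousquet21}.
We combine this idea with exponential weights, as in \citet{McSherry07}.
The new ingredient is a sampling scheme that gives an exact leave-one-out inequality while obeying a hard, data-dependent size limit.
Second, our lower bound adapts the conversion of a learner into a compression scheme \citep{Freund95,Moran16}, which \citet{Alon21} also use to construct covers.

\section{The price of a criterion}

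In this section, we first define the price and identify the criteria that can be optimized exactly.
We then present the calibration rule and show that it is nearly optimal for every monotone norm.

\subsection{Problem formulation}

A \emph{criterion} is a continuous, nondecreasing function $\Phi:\Real_+^K\to\Real_+$, extended to infinite thresholds by monotone limits.
For calibration scores $D=(S_1,\dots,S_n)$ and $0\le m<n$, let
\begin{equation}
\OPT_m(D)=\min\big\{\Phi(\lambda):|\{i:S_i\not\le\lambda\}|\le m\big\}.
\end{equation}
A \emph{rule} is any measurable map from $D$ and an independent random seed to a box $\hat\lambda$.
A rule is \emph{$\rho$-tight} if $\E[\Phi(\hat\lambda)\mid D]\le\rho\,\OPT_m(D)$ for every $D$.
It is \emph{surely $\rho$-tight} if $\Phi(\hat\lambda)\le\rho\,\OPT_m(D)$ for every $D$ and every seed.

\begin{definition}[Price]
For $\rho\ge1$, the price $\Delta(\rho)$ is the infimum of all $\Delta\ge0$ for which some $\rho$-tight rule satisfies
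\begin{equation}\label{eq:valid}
\Pr\{S_0\not\le\hat\lambda\}\le\frac{m+\Delta}{n+1}
\quad\text{for all exchangeable }S_0,\dots,S_n.
\end{equation}
The price $\Delta\sure(\rho)\ge\Delta(\rho)$ is defined in the same way with surely $\rho$-tight rules.
\end{definition}

Both prices depend on $\Phi$, $n$, and $m$.
A rule that satisfies \eqref{eq:valid} with $m=\lfloor\alpha(n+1)-\Delta\rfloor$ has joint coverage at least $1-\alpha$.
So, out of an error budget of $\alpha(n+1)$ samples, $\Delta$ is the part spent on optimizing $\Phi$.

\subsection{Exact optimization}

We call $\Phi$ a \emph{minimax criterion} if $\Phi(\lambda)=\max_k\phi_k(\lambda_k)$ for nondecreasing functions $\phi_k$.

\begin{theorem}\label{thm:exact}
If $\Phi$ is a minimax criterion, then $\Delta\sure(1)\le1$.
For every other criterion and all $n\ge2m+1$,
\[
\Delta\sure(1)\ge1+\tfrac12\sqrt{m+1}.
\]
\end{theorem}

See Appendix~\ref{app:exact} for a proof.
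The first statement is ordinary split conformal prediction, and it includes the method of \citet{Wen25} once the tuning set is fixed.
The second shows that no other criterion shares this property.
It applies to the sum of the thresholds and to the volume of the box whenever $K\ge2$.
We next show that a small loss in size removes the growth in $m$.

\subsection{Two-draw calibration}\label{sec:two}

Let $\Psi_1,\dots,\Psi_M$ be fixed nonnegative score functions on an arbitrary sample space.
We think of them as scaled so that the set $\{\Psi_j\le t\}$ has size at most $t$.
Fix $\eta\in(0,\frac12]$ and put $\beta=1+\eta$.

Given $N$ samples, let $t_{j,1}\ge\dots\ge t_{j,N}$ be their sorted $\Psi_j$ scores, and let $t_{j,N+1}=0$.
The \emph{candidate} $(j,r)$ is the set $\{\Psi_j\le t_{j,r}\}$, and we call $r$ its rank.
We give it the weight
\begin{equation}\label{eq:weights}
w_r=\begin{cases}\eta\beta^{m+1-r},&r\le N,\\ \beta^{m+1-N},&r=N+1,\end{cases}
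\qquad\text{so that}\qquad
\sum_{r'\ge r}w_{r'}=\beta^{m+2-r}.
\end{equation}
Sort all candidates by increasing threshold, breaking ties first by increasing $j$ and then by decreasing $r$.
Starting from zero, assign them consecutive half-open intervals whose lengths equal their weights.
We call the result the \emph{layout} of the $N$ samples.
Algorithm~\ref{alg:two} draws one candidate from the start of the layout and sometimes draws a second.

\begin{algorithm}[h]
\caption{Two-draw conformal calibration.}\label{alg:two}
\begin{algorithmic}[1]
\Require Calibration samples $S_1,\dots,S_n$; scores $\Psi_1,\dots,\Psi_M$; $m\in\{0,\dots,n-1\}$; $\eta\in(0,\frac12]$.
\State Compute the layout of the $n$ calibration samples.
\State Draw $U_1$ uniformly from $[0,1)$.
\State Independently, draw $U_2$ uniformly from $[0,1)$ with probability $\eta$, draw it uniformly from $[1,1+\eta)$ with probability $\eta$, and otherwise make no second draw.
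\State \Return the union $\hat{\mathcal C}$ of the candidates whose intervals contain the drawn points.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Every candidate drawn by Algorithm~\ref{alg:two} has threshold at most $\hat t=\min_jt_{j,m+1}$.
If $S_0,\dots,S_n$ are exchangeable, then
\[
\Pr\{S_0\notin\hat{\mathcal C}\}\le\frac{m+2+\lceil\log_{1+\eta}M\rceil+1/\eta}{n+1}.
\]
\end{theorem}

See Appendix~\ref{app:two} for a proof.
Note that $\hat t$ is the smallest of the $M$ split-conformal thresholds.
The first draw is biased toward candidates that happen to miss the test sample, because that miss is not counted against them.
The second draw covers the test sample often enough to cancel this bias.

\subsection{Characterization for every monotone norm}

From now on, $\Phi$ is a \emph{monotone norm}, that is, a norm with $\Phi(x)\le\Phi(y)$ whenever $|x|\le|y|$.

\begin{definition}[Box entropy]
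For $\rho\ge1$, the box entropy $H(\rho)$ is the least value of $\ln M$ for which there are $a_1,\dots,a_M\in(0,\infty)^K$ with $\Phi(a_j)\le\rho$ such that every $x\in\Real_+^K$ with $\Phi(x)\le1$ satisfies $x\le a_j$ for some $j$.
It is infinite if no such family exists.
\end{definition}

Equivalently, the minimax criteria $\Psi_j(\lambda)=\rho\max_k\lambda_k/a_{j,k}$ satisfy
\begin{equation}\label{eq:sandwich}
\Phi\le\min_j\Psi_j\le\rho\,\Phi\quad\text{on }\Real_+^K.
\end{equation}
A weighted maximum has $H(1)=0$.
Every monotone norm satisfies
\begin{equation}\label{eq:universal}
H(1+\epsilon)\le K\ln\big(e(1+1/\epsilon)\big)
\end{equation}
by Lemma~\ref{lem:universal}, but the entropy can be far smaller than this.

To calibrate $\Phi$, we run Algorithm~\ref{alg:two} with the scores in \eqref{eq:sandwich} and $\eta=\epsilon/2$.
Each drawn candidate is a box $t\,a_j/\rho$, and we return the entrywise maximum $\hat\lambda$ of the drawn boxes.
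The output is therefore one interval per target.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a monotone norm on $\Real^K$, and let $\rho\ge1$, $0<\epsilon\le1$, and $0\le m<n$.
\begin{enumerate}
\item[(a)] If $H(\rho)<\infty$, the above rule is $(1+\epsilon)\rho$-tight and surely $2\rho$-tight, and it satisfies \eqref{eq:valid} with
\begin{equation}\label{eq:upper}
\Delta=3+\frac{2+2.5\,H(\rho)}{\epsilon}.
\end{equation}
In particular, $\Delta((1+\epsilon)\rho)$ is at most \eqref{eq:upper}, and $\Delta\sure(2\rho)\le5+2.5H(\rho)$.
\item[(b)] Conversely,
\[
\Delta(\rho)+1\ge\min\Big\{\frac{\epsilon(n+1-m)}{9},\ \frac{\epsilon^2H\big((1+\epsilon)\rho\big)}{504\ln^2(18K/\epsilon)}\Big\}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for a proof.
Some dependence on $n+1-m$ is needed in (b), because \eqref{eq:valid} is vacuous once $\Delta\ge n+1-m$.

The benchmark $\OPT_m(D)$ is fitted to the calibration data, so it is natural to ask whether the lower bound reflects only that choice.
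It does not.
The same entropy appears for i.i.d.\ data and a population benchmark.

\begin{theorem}\label{thm:iid}
Let $\Phi$ be a monotone norm, let $\rho\ge1$, and let the score vectors be i.i.d.
\begin{enumerate}
\item[(a)] Let $\alpha,\gamma\in(0,1)$, take $\Delta$ from \eqref{eq:upper}, and suppose that $m=\lfloor\alpha(n+1)-\Delta\rfloor\ge0$.
The rule of Theorem~\ref{thm:main}(a) has joint coverage at least $1-\alpha$.
For each fixed box $\lambda$ with
\[
\Pr\{S_0\not\le\lambda\}\le\alpha-\frac{\Delta+\ln(1/\gamma)}{n}-\sqrt{\frac{2\alpha\ln(1/\gamma)}{n}},
\]
it satisfies $\E[\Phi(\hat\lambda)\mid D]\le(1+\epsilon)\rho\,\Phi(\lambda)$ with probability at least $1-\gamma$.
\item[(b)] Let $0<\alpha\le1/8$.
Suppose that, under every i.i.d.\ law, a rule has joint coverage at least $1-\alpha$ and satisfies $\E\,\Phi(\hat\lambda)\le\rho\,\Phi(\lambda)$ for each $\lambda$ with $\Pr\{S_0\le\lambda\}=1$.
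Then
\[
64\,\alpha n+1\ge\frac{H(4\rho)}{26\ln^2(8K)}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:iid} for a proof.
In part (a), the number of targets enters only at order $1/n$.
In part (b), the rule may divide its $n$ samples between tuning and calibration in any way, and it need only compete with boxes that never miss.

\section{Applications to multi-target imaging problems}\label{sec:apps}

We now evaluate the price for criteria suited to the three settings of \citet{Wen25}.

\subsection{Multi-metric assessment: total length}

When a recovery is judged by several quality metrics, a natural criterion is the total length $\Phi(\lambda)=\sum_k\lambda_k$.
Positive weights that account for different units can be absorbed into the scores.

\begin{theorem}\label{thm:length}
There are absolute constants $c,C>0$ such that the following hold for $n\ge2m+1$.
\begin{enumerate}
\item[(a)] For total length with $K\ge2$, $0<\epsilon\le1/5$, and $m\ge K/\epsilon^2$,
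\[
\frac{K}{102\,\epsilon}\le\Delta(1+\epsilon)\le C\,\frac{K}{\epsilon}\ln\frac1\epsilon.
\]
\item[(b)] Let $\Phi$ be the $\ell_p$ norm with $1\le p<\infty$ and $K\ge4$.
If $\rho>2^{1/p}$, then $\Delta\sure(\rho)\le5+2.5H(2^{-1/p}\rho)$, which is finite and does not depend on $n$ or $m$.
If $\rho<2^{1/p}$ and $m\ge C$, then $\Delta\sure(\rho)\ge c\,m^{1/4}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:length} for a proof.
Part (a) shows that the factor $1/\epsilon$ in \eqref{eq:upper} is necessary up to a logarithm.
Part (b) shows that the possible doubling of total length caused by the second draw cannot be avoided by any rule with a bounded price.

\subsection{Multi-task uncertainty quantification: symmetric criteria}

When there are many tasks of equal importance, $\Phi$ should be invariant under permutations of the targets.
Let $\one_d$ have $d$ entries equal to one and the rest equal to zero, and define
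\[
d(\rho)=\min\{d\ge1:\Phi(\one_K)\le\rho\,\Phi(\one_d)\}.
\]

\begin{theorem}\label{thm:sym}
For every permutation-invariant monotone norm and every $\rho\ge1$,
\[
\Delta\sure(6\rho)\le5+2.5\,d(\rho)\ln(eK),
\]
and $\Delta(\rho)\ge d(2\rho)/2-1$ whenever $n+1-m\ge d(2\rho)$.
\end{theorem}

See Appendix~\ref{app:sym} for a proof.
For the sum of the $j$ longest intervals, $d(\rho)=\lceil j/\rho\rceil$, so a constant ratio costs $O(j\log K)$ points.
For the $\ell_p$ norm, $d(\rho)=\lceil K/\rho^p\rceil$, so a price of $\Delta$ forces a ratio of order at least $(K/(1+\Delta))^{1/p}$ when $n+1-m\ge K$.
Hence, with far more targets than the error budget, one can still control the few longest intervals but not their average length.

\subsection{Multi-round measurement acquisition}

With $B$ rounds and $L$ tasks, \citet{Wen25} obtain coverage at the accepted round from joint coverage of all $K=BL$ targets.
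Our rule provides this joint coverage.
Two natural criteria are
\[
\Phi_1(\lambda)=\sum_{b=1}^B\max_l\lambda_{b,l}
\qquad\text{and}\qquad
\Phi_2(\lambda)=\max_b\sum_{l=1}^L\lambda_{b,l}.
\]
For $\Phi_1$, applying \eqref{eq:universal} to the $B$ per-round maxima gives $H(1+\epsilon)\le B\ln(e(1+1/\epsilon))$.

For $\Phi_2$, suppose that $u=\lfloor L/(2\rho)\rfloor\ge1$.
Let $x$ equal $1/u$ on an independent, uniformly random set of $u$ tasks in each round, and zero elsewhere, so that $\Phi_2(x)=1$.
A box of norm at most $\rho$ has at most $L/2$ entries of size $1/u$ or more in each round.
It therefore dominates $x$ with probability at most $2^{-uB}$, and so $H(\rho)\ge uB\ln2$.

By Theorem~\ref{thm:main}, at any fixed ratio $\rho>1$ the price of $\Phi_1$ is $O(B)$ for any number of tasks.
The price of $\Phi_2$ is $\Omega(BL/\ln^2(BL))$ when $L$ is large and $n-m\ge BL$.

\section{Conclusion}

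We determined how much calibration data must be spent to make simultaneous prediction intervals nearly optimal under a given monotone norm.
Minimax criteria are the only ones that can be optimized exactly at a bounded price.
They also suffice for all other norms: approximating the norm by minimax criteria and drawing at most two of them is optimal, up to logarithmic factors, at any fixed relaxation of the ratio.

\subsubsection*{Limitations}

The two sides of Theorem~\ref{thm:main} differ by $\ln^2K$ and by powers of $\epsilon$, and we do not know whether these gaps can be closed.
The boundary case $\rho=2^{1/p}$ in Theorem~\ref{thm:length} also remains open.
The entropy lower bound uses convexity, so for volume we have only Theorem~\ref{thm:exact}.
All lower bounds are worst-case, and those on the price use exchangeable laws that need not be i.i.d.; Theorem~\ref{thm:iid}(b) is our i.i.d.\ lower bound.
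Given the $M=e^{H(\rho)}$ boxes, the rule takes $O(nM(K+\log(nM)))$ operations, which is exponential in $K$ for total length.
We have not optimized the constants or run experiments.

\subsubsection*{Broader impact statement}

These results can help practitioners choose a size criterion that their calibration set is large enough to support.
The coverage guarantee averages over the calibration data, the test sample, and the random seed.
It is not a guarantee for an individual patient, and it no longer applies if the seed is redrawn to obtain shorter intervals.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Throughout the appendices, $e_k$ is the $k$th unit vector, and to \emph{shuffle} a list is to put it in uniformly random order.
To lower-bound a price, we take any rule with the required tightness that satisfies \eqref{eq:valid} and bound its $\Delta$ from below.
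We start with a version of Banach's matchbox calculation \citep{Feller68}.

\begin{lemma}\label{lem:race}
Give each of $N\ge0$ points a fair random sign and a uniform mark in $[0,1]$, all independently.
Let $V$ be the least $v\ge0$ such that at least $\lceil N/2\rceil$ points of one sign have marks in $[0,v]$.
Then $\E V\le1-1/\sqrt{2(N+1)}$.
\end{lemma}

\begin{proof}
The case $N=0$ is trivial, so let $r=\lceil N/2\rceil\ge1$.
Read the signs in order of increasing mark, and append one fresh sign if $N$ is odd.
Their partial sums form a simple random walk $W_1,\dots,W_{2r}$ that is independent of the sorted marks.
Let $I\le2r-1\le N$ be the first time at which one sign has occurred $r$ times.
Then $|W_I|=2r-I$.
The remaining $2r-I$ steps have conditional mean zero and cannot carry the walk past zero, so
\[
2r-\E I=\E|W_{2r}|=2r\binom{2r}{r}4^{-r}\ge\sqrt r.
\]
Since $V$ is the $I$th smallest mark, $\E V=\E I/(N+1)\le(2r-\sqrt r)/(N+1)$.
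For $N=2r-1$, this is the claimed bound.
For $N=2r$, it equals $1-(1+\sqrt r)/(N+1)$, and $1+\sqrt r\ge\sqrt{(N+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\lambda=\bigvee_k\lambda_ke_k$, a criterion is minimax if and only if $\Phi(x\vee y)=\max\{\Phi(x),\Phi(y)\}$ for all $x$ and $y$.
In that case, let $t$ be the $(m+1)$th largest of $\Phi(S_1),\dots,\Phi(S_n)$ and put $\hat\lambda_k=\sup\{u:\Phi(ue_k)\le t\}$.
Then $\Phi(\hat\lambda)\le t\le\OPT_m(D)$.
Also $\Phi(S_0)\le t$ implies $S_0\le\hat\lambda$, so \eqref{eq:split} gives $\Delta\sure(1)\le1$.

Otherwise, choose $x$, $y$, and $t_1$ with
\[
t_0:=\max\{\Phi(x),\Phi(y)\}<t_1<\Phi(x\vee y).
\]
For $u\in[0,1]$, let $x(u)$ be the first point on the segment from $x$ to $x\vee y$ at which $\Phi$ equals $t_0+u(t_1-t_0)$.
Define $y(u)$ likewise.
These points exist by continuity and are nondecreasing in $u$.
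Moreover, $x(u)\vee y(u')=x\vee y$ for all $u$ and $u'$.

Let $r=m+1$.
Draw $2r$ i.i.d.\ points, each equal to $x(U)$ or $y(U)$ according to a fair sign, with a uniform mark $U$.
Add $n+1-2r$ zero vectors and shuffle.
With probability $2r/(n+1)$, the test sample is one of the drawn points.
It is then independent of the calibration set, which contains the other $2r-1$.
Let $V$ be the variable of Lemma~\ref{lem:race} for those points.
One of the boxes $x(V)$ and $y(V)$ leaves at most $r-1=m$ of them uncovered.
A surely $1$-tight rule therefore has
\[
\Phi(\hat\lambda)\le t_0+V(t_1-t_0)<\Phi(x\vee y).
\]
Such a box covers points of at most one sign, and only those with marks at most $V$.
Its conditional coverage is thus at most $V/2$.
By \eqref{eq:valid} and Lemma~\ref{lem:race},
\[
m+\Delta\ge2r\big(1-\tfrac12\E V\big)\ge r+\tfrac12\sqrt r. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

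\begin{proof}
By \eqref{eq:weights}, the interval of the candidate $(j,m+1)$ ends at or after $\beta=1+\eta$.
Both draws lie in $[0,1+\eta)$, so they select candidates no later than $(j,m+1)$, for every $j$.
This proves the bound on the thresholds.

For coverage, fix the values of all $n+1$ samples and call their layout the \emph{full layout}.
For each $j$, give the samples distinct ranks $r_j(i)\in\{1,\dots,n+1\}$ in order of decreasing $\Psi_j$, breaking ties arbitrarily.
Call $(j,r)$ \emph{safe} for sample $i$ if $r<r_j(i)$.
A safe candidate contains sample $i$.
Let $q_i$ be the length of the part of $[0,1)$ that is occupied in the full layout by candidates unsafe for $i$.
We will show that the algorithm, run on the other $n$ samples, misses sample $i$ with probability at most $q_i$.

\emph{Effect of deleting sample $i$.}
For each $j$, the candidate $(j,r_j(i))$ disappears.
Safe candidates keep their ranks and weights.
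The ranks of the remaining candidates drop by one.
All survivors keep their thresholds and their relative order.

Consider a safe candidate whose interval meets $[0,1)$.
For each $j$, the candidates of score $j$ that precede it, if there are any, are those with rank at least some $r_0$.
Their total weight is $\beta^{m+2-r_0}$.
If $r_0\le r_j(i)$, their survivors have ranks $r_0,\dots,n+1$, and the total is unchanged.
If $r_0>r_j(i)$, they are all unsafe, their new ranks are $r_0-1,\dots,n+1$, and the total is multiplied by $\beta$.
So the safe candidate moves to the right by an amount between zero and $\eta$ times the unsafe weight before it.
That weight lies in $[0,1)$, so the shift is at most $\eta q_i$.

The safe part of $[0,1)$ has length $1-q_i$.
We have shown that deletion carries it into $[0,1+\eta q_i)$ without changing its length.
Let $y\le\eta q_i$ be the length that lands at or beyond $1$, and put $f=q_i+y$.
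The length that stays in $[0,1)$ is $1-f\ge0$.

\emph{Effect of the two draws.}
The first draw misses sample $i$ with probability at most $f$.
The second draw has density $\eta$ on $[0,1)$ and density $1$ on $[1,1+\eta)$.
It therefore occurs and covers sample $i$ with probability at least $\eta(1-f)+y$.
By independence and $y\le\eta f$, the probability that $\hat{\mathcal C}$ misses sample $i$ is at most
\[
f\big(1-\eta(1-f)-y\big)=f-fy-\eta f(1-f)\le f-fy-y(1-f)=q_i.
\]

\emph{Sum over the samples.}
Let $R$ be the rank of the candidate at a uniform point of $[0,1)$ in the full layout.
A candidate of rank $r$ is unsafe for at most $r$ samples, so $\sum_iq_i\le\E R$.
By \eqref{eq:weights}, $\Pr\{R\ge r\}\le M\beta^{m+2-r}\le\beta^{r_*-r}$, where $r_*=m+2+\lceil\log_\beta M\rceil$.
Hence
\[
\sum_{i=0}^nq_i\le r_*+\sum_{r>r_*}\beta^{r_*-r}=r_*+\frac1\eta.
\]
The algorithm is symmetric in its inputs.
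By exchangeability, its miscoverage is at most $\E\sum_iq_i/(n+1)$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish three lemmas.
The first uses the maximal-volume inscribed box, as in the factorization of \citet{Loz69}.

\begin{lemma}\label{lem:universal}
Every monotone norm satisfies \eqref{eq:universal} for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $a$ maximize $\sum_k\ln a_k$ over positive vectors with $\Phi(a)\le1$.
Take $x\ge0$ with $\Phi(x)\le1$.
Differentiating along the segment from $a$ to $x$ gives $\sum_kx_k/a_k\le K$.
Put $n_k=\lfloor x_k/(\epsilon a_k)\rfloor+1$.
The vector $(\epsilon n_ka_k)_k$ lies between $x$ and $x+\epsilon a$, so its norm is at most $1+\epsilon$.
The $n_k$ are positive integers with sum at most $K(1+1/\epsilon)$.
The number of such vectors is $\binom{\lfloor K(1+1/\epsilon)\rfloor}{K}\le(e(1+1/\epsilon))^K$.
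\end{proof}

The second lemma turns a rule for $(n,m)$ into a rule for smaller parameters.

\begin{lemma}\label{lem:pad}
Suppose that a $\rho$-tight rule satisfies \eqref{eq:valid}.
Let $0\le m'\le m$ and $T\ge1$ be integers with $m-m'+T\le n+1$.
Then there is a rule $\lambda'$ for lists $D'$ of $T-1$ points such that $\E[\Phi(\lambda')\mid D']\le\rho\,\OPT_{m'}(D')$ and
\[
T\Pr\{X_0\not\le\lambda'(X_1,\dots,X_{T-1})\}\le m'+\Delta+1
\]
for all i.i.d.\ $X_0,\dots,X_{T-1}$ in $[0,1]^K$.
\end{lemma}

\begin{proof}
Put $h=m-m'$ and $A=\rho(m+1)$.
The rule $\lambda'$ appends $h$ copies of $A\one_K$ and $n+1-h-T$ zero vectors to $D'$, shuffles, and applies the given rule.
The padded list has $\OPT_m\le\OPT_{m'}(D')$, which gives the first claim.

Now shuffle $X_0,\dots,X_{T-1}$ together with the padding to get $n+1$ exchangeable points.
If the test point is one of the $h$ copies of $A\one_K$, then $\OPT_m\le\Phi(\one_K)$.
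Covering that point requires size at least $A\Phi(\one_K)$, so by Markov's inequality it is covered with probability at most $1/(m+1)$.
If the test point is one of the $X_i$, the miscoverage equals that of $\lambda'$.
Thus \eqref{eq:valid} gives $h-1+T\Pr\{X_0\not\le\lambda'\}\le m+\Delta$.
\end{proof}

Rescaling the coordinates, together with the norm, changes neither the price nor the entropy.
In the rest of this appendix and in Appendix~\ref{app:iid}, we therefore assume that $\Phi(e_k)=1$ for all $k$.
Then $\|x\|_\infty\le\Phi(x)\le\|x\|_1$.
The third lemma builds a cover from boxes that cover only most coordinates.

\begin{lemma}\label{lem:cover}
Let $0<\delta\le1/4$, $G=\lceil K/\delta\rceil$, and $\mathcal G=\{1/G,2/G,\dots,1\}$.
Let $\mathcal V\subset\Real_+^K$ be finite.
Suppose that, for every $x\in\mathcal G^K$ and every probability vector $\nu$ on $\{1,\dots,K\}$, there is a random $v\in\mathcal V$ with
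\begin{equation}\label{eq:hyp}
\E\,\Phi(v)\le\rho\,\Phi(x)
\qquad\text{and}\qquad
\sum_k\nu_k\,\E\,(1-v_k/x_k)_+\le\delta.
\end{equation}
Then $H((1+9\delta)\rho)\le Q\ln|\mathcal V|$, where $Q=\lceil3\delta^{-1}\ln(2K/\delta)\rceil$.
\end{lemma}

\begin{proof}
Take any nonnegative vector of norm at most one and round its entries up to get $x\in\mathcal G^K$.
Then $\Phi(x)\le1+K/G\le1+\delta$.
The laws on $\mathcal V$ that satisfy the first inequality in \eqref{eq:hyp} form a nonempty compact convex set.
The left side of the second inequality is bilinear in this law and $\nu$.
By the minimax theorem, one such law has $\E(1-v_k/x_k)_+\le\delta$ for all $k$ simultaneously.

Draw $v^1,\dots,v^Q$ independently from that law.
The losses $(1-v^i_k/x_k)_+$ lie in $[0,1]$.
By the Chernoff bound, for each $k$ their average exceeds $2\delta$ with probability at most $e^{-\delta Q/3}\le\delta/(2K)$.
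By Markov's inequality, the average of the $\Phi(v^i)$ exceeds $(1+\delta)\rho\,\Phi(x)$ with probability at most $1/(1+\delta)$.
Since $\delta/2+1/(1+\delta)<1$, some realization avoids all of these events.
For that realization,
\[
a=\frac{1}{(1-2\delta)Q}\sum_{i=1}^Qv^i
\quad\text{satisfies}\quad
a\ge x
\quad\text{and}\quad
\Phi(a)\le\frac{(1+\delta)^2}{1-2\delta}\,\rho\le(1+9\delta)\rho.
\]
At most $|\mathcal V|^Q$ vectors $a$ can arise in this way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\lambda^*$ attain $\OPT_m(D)$.
By \eqref{eq:sandwich}, some $j$ has $\Psi_j(\lambda^*)\le\rho\,\OPT_m(D)$.
At most $m$ calibration samples have a larger $\Psi_j$ score than $\lambda^*$, so $\hat t\le\rho\,\OPT_m(D)$.
By Theorem~\ref{thm:two}, each drawn box has norm at most $\hat t$.
The entrywise maximum of two of them has norm at most $2\hat t$, and a second draw occurs with probability $2\eta=\epsilon$.
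This proves both tightness claims.
The box $\hat\lambda$ covers every point of $\hat{\mathcal C}$.
Since $\ln(1+\eta)\ge0.8\eta$ for $\eta\le\frac12$, Theorem~\ref{thm:two} gives \eqref{eq:valid} with
\[
2+\lceil\log_{1+\eta}M\rceil+\frac1\eta\le3+\frac{2+2.5H(\rho)}{\epsilon}.
\]

(b) Take a $\rho$-tight rule that satisfies \eqref{eq:valid}, and put $\delta=\epsilon/9$.
We may assume that $\Delta+1\le\delta(n+1-m)$, since otherwise there is nothing to prove.
Lemma~\ref{lem:pad} then applies with $m'=0$ and $T=\lceil(\Delta+1)/\delta\rceil$.
It gives a rule $\lambda'$ with miscoverage at most $\delta$.

Let $\mathcal X=\{ue_k:u\in\mathcal G,\ 1\le k\le K\}$.
For $D'\in\mathcal X^{T-1}$, let $v(D')=\E[\lambda'\mid D']$, which is finite by tightness.
Let $\mathcal V$ be the set of these vectors, so that $|\mathcal V|\le(KG)^{T-1}$.

To check \eqref{eq:hyp}, fix $x$ and $\nu$, and draw $D'$ i.i.d.\ from the law that puts mass $\nu_k$ on $x_ke_k$.
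Then $\OPT_0(D')\le\Phi(x)$, so $\Phi(v(D'))\le\rho\,\Phi(x)$ by Jensen's inequality.
Also, $v_k(D')\ge x_k\Pr\{\lambda'_k\ge x_k\mid D'\}$, and hence
\begin{equation}\label{eq:mean}
\big(1-v_k(D')/x_k\big)_+\le\Pr\{\lambda'_k<x_k\mid D'\}.
\end{equation}
Averaging the right side over $D'$ and $k\sim\nu$ gives the miscoverage of $\lambda'$, which is at most $\delta$.

Lemma~\ref{lem:cover} now yields $H((1+\epsilon)\rho)\le Q(T-1)\ln(KG)$.
With $\ell=\ln(18K/\epsilon)$, we have $Q\le28\ell/\epsilon$, $T-1\le9(\Delta+1)/\epsilon$, and $\ln(KG)\le2\ell$.
The product of these bounds is $504(\Delta+1)\ell^2/\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\begin{proof}
(a) Coverage follows from \eqref{eq:valid}.
Put $\alpha'=\Pr\{S_0\not\le\lambda\}$.
By Bernstein's inequality, with probability at least $1-\gamma$, the number of calibration samples not covered by $\lambda$ is at most
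\[
n\alpha'+\sqrt{2n\alpha'\ln(1/\gamma)}+\ln(1/\gamma)\le\alpha n-\Delta.
\]
This number is an integer, so it is then at most $m$.
Thus $\OPT_m(D)\le\Phi(\lambda)$, and tightness gives the claim.

(b) Shuffling the inputs changes neither hypothesis, so we may assume that the rule is symmetric.
Take $\delta=1/4$, so that $G=4K$ and the set $\mathcal X$ from Appendix~\ref{app:main} has $4K^2$ elements.
For $D\in(\mathcal X\cup\{0\})^n$, let $v(D)=\E[\hat\lambda\mid D]$ if $D$ has at most $64\alpha n$ nonzero points, and let $v(D)=0$ otherwise.
These vectors are finite, because every such $D$ has positive probability under the uniform law on $\mathcal X\cup\{0\}$.
By symmetry, they form a set $\mathcal V$ with $|\mathcal V|\le(4K^2+1)^{64\alpha n+1}$.

Given $x$ and $\nu$, let each sample equal $x_ke_k$ with probability $8\alpha\nu_k$ and zero with probability $1-8\alpha$.
Then $\E\,\Phi(v(D))\le\E\,\Phi(\hat\lambda)\le\rho\,\Phi(x)$.
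The coverage hypothesis gives $\sum_k\nu_k\Pr\{\hat\lambda_k<x_k\}\le1/8$.
By Markov's inequality, $D$ has more than $64\alpha n$ nonzero points with probability at most $1/8$.
Off that event, \eqref{eq:mean} holds for $\hat\lambda$, and on it the loss is one.
So \eqref{eq:hyp} holds, and Lemma~\ref{lem:cover} gives
\[
H(4\rho)\le\lceil12\ln(8K)\rceil\,(64\alpha n+1)\ln(4K^2+1)\le26\,(64\alpha n+1)\ln^2(8K). \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:length}}\label{app:length}

\begin{proof}
(a) Since $(1+\epsilon/3)^2\le1+\epsilon$, the upper bound follows from Theorem~\ref{thm:main}(a) and \eqref{eq:universal}, both used with $\epsilon/3$.

For the lower bound, let $J=\lfloor K/2\rfloor\ge K/3$ and $r=\lfloor J/(24\epsilon^2)\rfloor$.
Then $J\le r\le m$ and $r\ge J/(48\epsilon^2)$.
Apply Lemma~\ref{lem:pad} with $m'=r-1$ and $T=2r$, which is allowed because $n\ge2m+1$.
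Let each point be $Ue_k$, where $k$ is uniform on $\{1,\dots,2J\}$ and $U$ is independent and uniform on $[0,1]$.
A box $\lambda$ covers such a point with probability at most $\Phi(\lambda)/(2J)$.

Group these coordinates into $J$ pairs.
Let $N_j$ be the number of the $2r-1$ calibration points that fall in pair $j$.
Treat the two coordinates of the pair as signs, and let $V_j$ be the variable of Lemma~\ref{lem:race}.
Setting one threshold of the pair to $V_j$ and the other to zero covers at least half of its points.
Doing so in every pair leaves at most $r-1$ points uncovered, so $\OPT_{m'}\le\sum_jV_j$.
Since $\E N_j+1\le3r/J$, Lemma~\ref{lem:race} and Jensen's inequality give $\E V_j\le1-g$ with $g=\sqrt{J/(6r)}$.

The coverage of $\lambda'$ is therefore at most $(1+\epsilon)(1-g)/2$.
By Lemma~\ref{lem:pad},
\[
r+\Delta\ge r\big(2-(1+\epsilon)(1-g)\big)\ge r(1+g-\epsilon).
\]
Because $\epsilon r\le\sqrt{Jr/24}$, we conclude that
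\[
\Delta\ge\sqrt{Jr/6}-\sqrt{Jr/24}=\sqrt{Jr/24}\ge\frac{J}{34\epsilon}\ge\frac{K}{102\epsilon}.
\]

(b) If $\rho>2^{1/p}$, use the rule of Theorem~\ref{thm:main}(a) with $\epsilon=1$ and ratio $2^{-1/p}\rho>1$.
It is surely $\rho$-tight because $\|x\vee y\|_p\le2^{1/p}\max\{\|x\|_p,\|y\|_p\}$.

Now let $\rho<2^{1/p}$.
Take $\tau\in[1,m/4]$ and $N=\lceil4(m+\tau)/3\rceil\le n$.
Draw $N+1$ points i.i.d.\ uniformly from $\{e_1,\dots,e_4\}$, add $n-N$ zero vectors, and shuffle.
Condition on the test sample being one of the drawn points.
If some $e_k$ occurs at least $N-m$ times among the other $N$, then $\OPT_m\le1$.
A surely $\rho$-tight rule then covers at most one of the four vectors, so it misses with probability at least $3/4$.

Let $\theta$ be the probability that no such $e_k$ exists.
On that event, all four counts are below $N-m\le N/4+\tau+1$, and hence all are above $N/4-3(\tau+1)$.
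There are at most $(4\tau+5)^3$ such count vectors.
By Stirling's formula, each has probability $O(N^{-3/2})$.
Thus $\theta\le C_1\tau^3m^{-3/2}$ for an absolute constant $C_1$.
By \eqref{eq:valid},
\[
m+\Delta\ge\tfrac34(N+1)(1-\theta)\ge(m+\tau)(1-\theta)\ge m+\tau-2C_1\tau^3m^{-1/2}.
\]
For large $m$, we may take $\tau=m^{1/4}/(2\sqrt{C_1})$, which gives $\Delta\ge\tau/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

\begin{proof}
Normalize so that $\Phi(e_k)=1$, and let $d=d(\rho)$.
Take $x\ge0$ with $\Phi(x)\le1$.
Outside its $d$ largest entries, every entry of $x$ is at most $1/\Phi(\one_d)$.
Form $x'$ by rounding those $d$ entries up to $\{1/d,2/d,\dots,1\}$ and setting the rest to zero.
Then $\Phi(x')\le2$.
The box $x'+\one_K/\Phi(\one_d)$ dominates $x$ and has norm at most $2+\rho\le3\rho$.
There are at most $\binom Kd d^d\le(eK)^d$ such boxes, so $H(3\rho)\le d\ln(eK)$.
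Theorem~\ref{thm:main}(a) gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:pad} with $m'=0$ and $T=d(2\rho)$ to points that are uniform on $\{e_1,\dots,e_K\}$.
By the definition of $T$,
\[
\OPT_0(D')\le\Phi(\one_{T-1})\le\frac{\Phi(\one_K)}{2\rho}.
\]
Averaging over permutations shows that $\Phi(\one_j)\ge(j/K)\Phi(\one_K)$.
A box $\lambda$ therefore covers at most a fraction $\Phi(\lambda)/\Phi(\one_K)$ of the unit vectors.
Hence $\lambda'$ has coverage at most $1/2$, and Lemma~\ref{lem:pad} gives $T/2\le\Delta+1$.
\end{proof}

\end{document}
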